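\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cF}{\mathcal F}
\newcommand{\cV}{\mathcal V}
\newcommand{\sR}{\mathsf R}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\an}[1]{\|#1\|_{\mathrm{abs}}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\varepsilon}

\title{The Ensemble Size of Black-Box Kalman Filtering:\\ Localization Without Geometry or Sparse Covariances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Localization lets ensemble Kalman filters run with far fewer particles than state variables. Existing explanations assume that correlations decay in a known geometry, or that the forecast covariance can be estimated in operator norm. This paper shows that neither assumption is needed. We consider time-varying, possibly unstable linear-Gaussian models in dimension $d$ that are accessible only through forward simulation. Up to a factor $\log^2 d$, the minimax ensemble size for approximating the Kalman mean uniformly in time is the squared operator norm of the entrywise absolute values of the model matrices. For matrices with rows and columns in an $\ell_q$ ball, the required size is polylogarithmic if $q\le1$, and is $d^{2-2/q}$ up to logarithms if $1<q\le2$. The endpoint $q=1$ is included, although there covariance estimation in operator norm takes order $d$ samples. The polylogarithmic size is attained by an explicit perturbed observation filter, which computes its gains by lasso regression on staggered sub-ensembles.
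\end{abstract}

\section{Introduction}

Ensemble Kalman filters are routinely run with an ensemble size $N$ many orders of magnitude below the state dimension $d$. Al-Ghattas and Sanz-Alonso \cite{AS} explained this for a single update by reducing the problem to covariance estimation in operator norm. A small ensemble suffices for that task if the covariance has small effective rank, or if its rows lie in an $\ell_q$ ball with $q<1$. In the second case they localize by thresholding, which requires no distance between coordinates. They left open the extension to many steps, and asked whether localization then improves the approximation of the posterior.

Over many steps the forecast covariance is produced by the filter itself, so its structure cannot be postulated. Moreover, a direction that is too faint to be detected in the ensemble may be unstable and later dominate the error. This paper gives an answer in terms of the model alone. We introduce an effective dimension that is controlled by either spectrum decay or sparsity, and show that it determines the minimax ensemble size up to logarithms. The filters that we construct never estimate the forecast covariance.

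\subsection{Problem Description}

Let $d\ge2$, $k\le d$ and $u_0=0$. For $t\ge1$, states in $\R^d$ and observations in $\R^k$ follow
\begin{equation}\label{eq:model}
u_t=M_tu_{t-1}+\xi_t,\qquad y_t=A_tu_t+\eta_t,
\end{equation}
with independent noises $\xi_t\sim\cN(0,Q_t)$ and $\eta_t\sim\cN(0,\Gamma_t)$. The law of $u_t$ given $y_1,\dots,y_t$ is $\cN(\mu_t,\Sigma_t)$. Starting from $\Sigma_0=0$, the Kalman filter computes
\[
C_t=M_t\Sigma_{t-1}M_t^\top+Q_t,\quad S_t=A_tC_tA_t^\top+\Gamma_t,\quad K_t=C_tA_t^\top S_t^{-1},\quad \Sigma_t=(I-K_tA_t)C_t.
\]
Fix $\Lambda\ge5$ throughout. We call the model \emph{regular} if, for all $t$,
\begin{equation}\label{eq:regular}
\|M_t\|,\ \|A_t\|,\ \|C_t\|\le\Lambda,\qquad \Lambda^{-1}I\preceq Q_t\preceq\Lambda I,\qquad \Lambda^{-1}I\preceq\Gamma_t\preceq\Lambda I.
\end{equation}
The bound on $C_t$ is a quantitative form of detectability: it says that the optimal filter has bounded error. Unstable dynamics and partial observations are allowed.

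\begin{definition}[Black-Box Filter and Minimax Ensemble Size]
At time $t$, a \emph{black-box filter of size $N$} receives $y_t$ and $N$ independent draws from each of $\cN(0,Q_t)$ and $\cN(0,\Gamma_t)$. It may apply each of $M_t$ and $A_t$ to $N$ adaptively chosen vectors, and it then outputs an estimate $\wh\mu_t$. It may be randomized and has unlimited memory, but it has no other access to the model. For a class $\mathfrak M$ of models, $N^*(\mathfrak M,\eps)$ is the least $N$ for which a single such filter satisfies
\begin{equation}\label{eq:goal}
\P\bigl(\|\wh\mu_t-\mu_t\|_2^2\le\eps d\bigr)\ge0.9\qquad\text{for all $t\ge1$ and all models in $\mathfrak M$.}
\end{equation}
\end{definition}

This is the access used by an ensemble Kalman filter with $N$ particles; in particular, adjoints are unavailable. Regular models have $\tr\Sigma_t\asymp d$, so $\eps$ measures the error relative to the posterior variance.

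\subsection{Summary of Contributions and Outline}
\begin{itemize}
\item Section \ref{sec:update} introduces the absolute effective dimension $r$ and a localized update. Theorem \ref{thm:update} compares this update with all gains of moderate absolute norm, in many weighted norms at once, and for an arbitrary prior covariance.
\item Section \ref{sec:filter} contains the main results. Theorem \ref{thm:filter} shows that an explicit filter is accurate uniformly in time with $N=\mathrm{poly}(r)\log^2d$. Theorem \ref{thm:minimax} shows that the minimax size lies between $r+\log d$ and $r\log^2d$. Theorem \ref{thm:phase} gives the resulting phase transition for $\ell_q$ classes.
\item Section \ref{sec:conclusions} discusses limitations and open questions. All proofs are in the appendices.
\end{itemize}

\subsection{Related Work}

Without localization, Majda and Tong \cite{MT} prove long-time accuracy of a modified filter under a low effective dimension assumption. Del Moral, Nasri and R\'emillard \cite{DNR} obtain time-uniform estimates for ensembles at least as large as the state dimension. With distance-based localization, Tong \cite{Tong} shows that order $\log d$ particles control the filter error if the forecast covariances remain localized, and verifies this hypothesis for weak interactions and sparse observations. The closest work is that of Cheng, Sanz-Alonso and Waniorek \cite{CSW}. They prove time-uniform approximation of the Kalman filter for weakly coupled blocks with a known arrangement, up to a bias proportional to the coupling. The analyses \cite{AS,ACSW} of localization by thresholding \cite{BL} need no geometry, but concern one update.

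Several of our ingredients have precedents. Regularized regression for the gain appears in \cite{SO}, sparse gains are suggested in \cite[Section 5.5]{Roth}, and $\ell_1$-penalized precision matrices are used in \cite{HLH}. Computing the gain from one sub-ensemble and applying it to another is due to Houtekamer and Mitchell \cite{HM}. The first step in the proof of Theorem \ref{thm:update} is the persistence argument of Greenshtein and Ritov \cite{GR}. Its last step is a pigeonhole argument over complexity levels, of the kind used for multicalibration in \cite{BGHKN}. Polynomial approximation of inverses follows \cite{DMS}. The sharp upper bound combines ensemble-based linear surrogates, as in \cite{FB}, with optimistic model selection, as in \cite{AbSz}. Our lower bounds extend the fact that an orthogonal linear system cannot be solved with few forward products \cite{DEM}; see also \cite{HHT}.

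\subsection{Notation}
We write $\|\cdot\|_2$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The matrix $|B|$ has entries $|B_{ij}|$, and $\preceq$ is the positive-semidefinite order. Unless stated otherwise, $c,c_0,c_1,\dots$ and the constants in $\lesssim$ and $\asymp$ are positive and depend at most on $\Lambda$. The value of $c$ may change between occurrences. Minimizers are always selected measurably.

\section{Ensemble Kalman Updates: Localization by Regression}\label{sec:update}

\subsection{Absolute Effective Dimension}

The \emph{absolute norm} of a matrix is $\an B\equiv\||B|\|$. It is submultiplicative, dominates $\|B\|$, and does not increase on passing to a submatrix. We define the \emph{absolute effective dimension} of the model \eqref{eq:model} as
\[
\sup_{t\ge1}\ \max\bigl\{\an{M_t}^2,\ \an{A_t}^2,\ \an{Q_t}^2,\ \an{\Gamma_t}^2\bigr\}.
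\]
For $r\ge4$, let $\mathfrak M(d,r)$ be the class of regular models for which this quantity is at most $r$. Two elementary bounds show what the class contains:
\begin{equation}\label{eq:schur}
\an B^2\le\|B\|_F^2,\qquad \an B^2\le\Bigl(\max_i\sum_j|B_{ij}|\Bigr)\Bigl(\max_j\sum_i|B_{ij}|\Bigr).
\end{equation}
By the first, a covariance matrix satisfies $\an C^2\le r_2(C)\|C\|^2$, where $r_2(C)=\tr C/\|C\|$ is the effective dimension used in \cite{AS}. By the second, $\an B^2\le s\|B\|^2$ if each row and column has at most $s$ nonzero entries. The second bound also covers dense matrices such as doubly stochastic matrices, convolutions with summable kernels, and mean-field interactions. Sums of these examples are covered as well. The pattern of large entries may be unknown, need not come from any metric, and may change at every step.

\subsection{Ensemble Algorithm for One Update}

Let $(e,\nu)$ be a centered Gaussian vector in $\R^d\times\R^k$ with $\E\|e\|_2^2>0$. In a Kalman update, $e$ is the prior error and $\nu=Ae+\eta$ is the innovation. A gain $K$ leaves the error covariance
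\[
\sR(K)\equiv\E\bigl[(e-K\nu)(e-K\nu)^\top\bigr].
\]
Given independent copies $(e^{(i)},\nu^{(i)})_{i=1}^n$, define weights $\wh\sigma\in\R^k_+$ by $\wh\sigma_j^2=\frac1n\sum_i\bigl((\nu_j^{(i)})^2+\|e^{(i)}\|_2^2/k\bigr)$. For an integer $J\ge6$, set
\begin{equation}\label{eq:gain}
\wh K(\lambda)\in\operatorname*{argmin}_{K\in\R^{d\times k}}\ \frac1n\sum_{i=1}^n\|e^{(i)}-K\nu^{(i)}\|_2^2+\lambda\bigl\||K|\wh\sigma\bigr\|_2^2,
\qquad \wh K\equiv\frac1J\sum_{l=J+1}^{2J}\wh K(2^{-l}).
\end{equation}
The minimization separates into one convex problem per row, namely a lasso with squared $\ell_1$ penalty. Each has a solution with at most $n$ nonzero entries, so each coordinate need only be updated from $nJ$ observations. In this sense the update is localized, and the ensemble selects the neighborhoods.

\subsection{Main Result: Comparison of Gains in Weighted Norms}

The exact Kalman gain minimizes $\tr(W\sR(K))$ for every $W\succeq0$ simultaneously. The next theorem recovers part of this property. Let $\ell(W)\equiv\lceil4+2\log_2(1+\an W)\rceil$.

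\begin{theorem}[Localized Update ---Weighted Oracle Inequality]\label{thm:update}
The gain \eqref{eq:gain} satisfies $\|\wh K\|_F^2\le4^Jk$ almost surely. There is a universal constant $c$ such that, if $\tau\ge1$ and $n\ge c\,16^J(\log d+\tau)$, then with probability at least $1-e^{-\tau}$
\begin{equation}\label{eq:oracle}
\begin{split}
\tr\bigl(W(\sR(\wh K)-\sR(K))\bigr)\le{}&\frac{\ell(W)}{J}\Bigl(\tr\sR(K)-\min_{K'}\tr\sR(K')\Bigr)\\
&+2^{1-J}\bigl(1+\an K^2\bigr)\bigl(\E\|e\|_2^2+\E\|\nu\|_2^2\bigr)
\end{split}
\end{equation}
for all $K\in\R^{d\times k}$ and all $0\preceq W\preceq I$ with $\ell(W)\le J$.
\end{theorem}

\begin{remark}[Role of the Weights]
Nothing is assumed about the covariance of $(e,\nu)$, so the theorem applies to whatever forecast the filter has produced. The weights are needed because the Kalman error dynamics contract in a norm that depends on future model matrices, which the algorithm does not know. Averaging over $\lambda$ produces the small factor $\ell(W)/J$.
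\end{remark}

\section{Ensemble Kalman Filters: Time-Uniform Approximation}\label{sec:filter}

\subsection{Staggered Ensemble Algorithm}\label{ssec:algorithm}

The filter has an inflation parameter $\kappa>0$ and integer parameters $J,n,T$. It carries a mean, with $\wh\mu_0=0$, and batches of $n$ anomalies, that is, deviations of particles from the mean. Batch $t$ enters at time $\max\{t-T+1,1\}$ with all anomalies equal to zero. At time $t$ the filter performs three steps.
\begin{enumerate}
\item \emph{Forecast.} For each anomaly $x$ in batches $t,\dots,t+T-1$, draw independent $\xi\sim\cN(0,Q_t)$, $\eta\sim\cN(0,\Gamma_t)$ and $\zeta\sim\cN(0,I)$, and set
\[
e=\sqrt{1+\kappa}\,M_tx+\xi+\sqrt\kappa\,\zeta,\qquad \nu=A_te+\eta.
\]
\item \emph{Gain.} Compute $\wh K_t$ by \eqref{eq:gain} from the pairs $(e,\nu)$ of batch $t$, and discard that batch.
\item \emph{Analysis.} Set $x=e-\wh K_t\nu$ in the other batches, and $\wh\mu_t=M_t\wh\mu_{t-1}+\wh K_t(y_t-A_tM_t\wh\mu_{t-1})$.
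\end{enumerate}
This is an inflated perturbed observation filter, and it is a black-box filter of size $N=nT+1$.

Let $\cF_t$ be generated by all the draws of batches $1,\dots,t$. The gain $\wh K_t$ is $\cF_t$-measurable and independent of the data. Conditionally on $\cF_t$, let $\Xi_t^a$ be the covariance of the true error $u_t-\wh\mu_t$. Let $\Pi_t^a$ be the conditional covariance of $e-\wh K_t\nu$ for an additional member of batch $t$ that is left out of the regression. Thus $\Pi^a_t$ describes the spread of the ensemble.

\subsection{Main Results: Sufficient and Necessary Ensemble Size}

\begin{theorem}[Staggered Filter ---Time-Uniform Bound]\label{thm:filter}
Let $r\ge4$, $0<\eps\le1/2$ and $\tau\ge1$. There are parameters $\kappa,J,n,T$, depending only on $\Lambda,d,r,\eps,\tau$, with
\[
N\le r^{c\log(1/\eps)}\,(\log d)(\log d+\tau),
\]
such that the following holds. For every model in $\mathfrak M(d,r)$ and every $t\ge1$, with probability at least $1-e^{-\tau}$,
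\[
\E\bigl[\|\wh\mu_t-\mu_t\|_2^2\,\big|\,\cF_t\bigr]\le\eps d,\qquad \Sigma_t\preceq\Xi_t^a\preceq\Pi_t^a,\qquad \tr(\Pi_t^a-\Sigma_t)\le\eps d.
\]
\end{theorem}

The spread therefore dominates the true error covariance in every direction, and both are close to the Kalman covariance in normalized trace norm. For fixed $\eps$ the size is polynomial in $r$, and for fixed $r$ it is polynomial in $1/\eps$. Staggering combined with a more expensive gain rule gives the optimal power of $r$.

\begin{theorem}[Minimax Ensemble Size]\label{thm:minimax}
There is a universal constant $d_0$ such that, for $d\ge d_0$, $4\le r\le d$ and $0<\eps\le10^{-4}$,
\[
r+\log d\ \lesssim\ N^*\bigl(\mathfrak M(d,r),\eps\bigr)\ \le\ \eps^{-c}\,r\log^2d.
\]
The upper bound holds for all $d\ge2$, $r\ge4$ and $0<\eps\le1/2$.
\end{theorem}

For $0\le q\le2$ and $R\ge4$, let $\mathfrak U(d,q,R)$ be the class of regular models in which every row and column $v$ of $M_t,A_t,Q_t,\Gamma_t$ satisfies $\sum_j|v_j|^q\le R$, with $0^0=0$. For $q<1$ this is the soft-sparsity condition of \cite{AS}, imposed on the model instead of the forecast covariance.

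\begin{theorem}[Soft Sparsity ---Phase Transition]\label{thm:phase}
Let $d\ge d_0$, $0<\eps\le10^{-4}$ and $N^*=N^*(\mathfrak U(d,q,R),\eps)$. With constants depending only on $\Lambda,R,\eps$,
\[
\begin{aligned}
\log d&\lesssim N^*\lesssim\log^2d&&\text{if }0\le q\le1,\\
d^{2-2/q}/\log d&\lesssim N^*\lesssim d^{2-2/q}\log^2d&&\text{if }1<q\le2.
\end{aligned}
\]
For $q\le1$, the filter of Subsection \ref{ssec:algorithm} attains the upper bound.
\end{theorem}

\begin{remark}[Filtering Is Easier than Covariance Estimation]
The matrices $I+\chi\chi^\top/d$, with $\chi\in\{\pm1\}^d$, have absolute row sums equal to $2$. Exponentially many of them are mutually separated by $1/2$ in operator norm, while each corresponding Gaussian has Kullback--Leibler divergence less than $1$ from $\cN(0,I)$. By Fano's inequality, estimating them to small operator-norm error takes order $d$ samples. Hence the case $q=1$ is out of reach of arguments that estimate the covariance in that norm.

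A direction such as $\chi$ cannot simply be ignored, because it may be unstable. This motivates staggering: each batch is propagated for order $\log d$ steps before use, which gives such a direction time to become visible.
\end{remark}

\begin{remark}[Comparison to the Literature]
Theorem \ref{thm:filter} needs neither the known geometry and weak coupling of \cite{CSW} nor the localized forecast covariances of \cite{Tong}. Its error can be made arbitrarily small for a fixed model. It does not contain those results, which concern more standard algorithms and give matrix or blockwise bounds; \cite{CSW} also treats dynamics without noise. We are not aware of earlier matching bounds, up to logarithms, on the ensemble size for time-uniform localized filtering.
\end{remark}

\section{Conclusions, Discussion, and Future Directions}\label{sec:conclusions}

For regular linear-Gaussian models, the worst-case ensemble size is governed by the absolute norms of the model matrices. Spectrum decay and sparsity are two ways to make these norms small. Data-driven localization then approximates the posterior mean for all times with a polylogarithmic ensemble, and on the $\ell_q$ scale this is possible exactly for $q\le1$.

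Several questions remain open. The bounds of Theorem \ref{thm:minimax} differ by logarithms, and we have not optimized the dependence on $\eps$ or $\Lambda$. The filter that attains linear dependence on $r$ solves a nonconvex problem, whereas the convex rule \eqref{eq:gain} is only shown to attain polynomial dependence. Our proofs use each batch once, and do not cover a single ensemble that is reused indefinitely. Finally, the guarantees are averaged over coordinates and require nondegenerate noise and linear dynamics.

\begin{thebibliography}{99}\small
\bibitem{AbSz} Y. Abbasi-Yadkori and C. Szepesv\'ari. Regret bounds for the adaptive control of linear quadratic systems. \emph{COLT}, 2011.
\bibitem{ACSW} O. Al-Ghattas, J. Chen, D. Sanz-Alonso, and N. Waniorek. Covariance operator estimation: sparsity, lengthscale, and ensemble Kalman filters. arXiv:2310.16933.
\bibitem{AS} O. Al-Ghattas and D. Sanz-Alonso. Non-asymptotic analysis of ensemble Kalman updates: effective dimension and localization. arXiv:2208.03246.
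\bibitem{BL} P. J. Bickel and E. Levina. Covariance regularization by thresholding. \emph{Ann. Statist.}, 36, 2008.
\bibitem{BGHKN} J. B{\l}asiok, P. Gopalan, L. Hu, A. T. Kalai, and P. Nakkiran. Loss minimization yields multicalibration for large neural networks. \emph{ITCS}, 2024.
\bibitem{CSW} X. Cheng, D. Sanz-Alonso, and N. Waniorek. Time-uniform accuracy of ensemble Kalman filters with localization. arXiv:2609.23927.
\bibitem{DNR} P. Del Moral, B. Nasri, and B. R\'emillard. Fluctuations and long-time stability of multivariate ensemble Kalman filters. arXiv:2601.17392.
\bibitem{DMS} S. Demko, W. F. Moss, and P. W. Smith. Decay rates for inverses of band matrices. \emph{Math. Comp.}, 43, 1984.
\bibitem{DEM} M. Derezi\'nski, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.
\bibitem{FB} S. Frolov and C. H. Bishop. Localized ensemble-based tangent linear models and their use in propagating hybrid error covariance models. \emph{Mon. Weather Rev.}, 144, 2016.
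\bibitem{GR} E. Greenshtein and Y. Ritov. Persistence in high-dimensional linear predictor selection and the virtue of overparametrization. \emph{Bernoulli}, 10, 2004.
\bibitem{HHT} D. Halikias, M. E. Hochstenbach, and A. Townsend. Transpose-free linear algebra. arXiv:2606.01335.
\bibitem{HLH} E. Hou, E. Lawrence, and A. O. Hero. Penalized ensemble Kalman filters for high dimensional non-linear systems. arXiv:1610.00195.
\bibitem{HM} P. L. Houtekamer and H. L. Mitchell. Data assimilation using an ensemble Kalman filter technique. \emph{Mon. Weather Rev.}, 126, 1998.
\bibitem{MT} A. J. Majda and X. T. Tong. Performance of ensemble Kalman filters in large dimensions. \emph{Comm. Pure Appl. Math.}, 71, 2018.
\bibitem{RWY} G. Raskutti, M. J. Wainwright, and B. Yu. Restricted eigenvalue properties for correlated Gaussian designs. \emph{J. Mach. Learn. Res.}, 11, 2010.
\bibitem{Roth} M. Roth, G. Hendeby, C. Fritsche, and F. Gustafsson. The ensemble Kalman filter: a signal processing perspective. arXiv:1702.08061.
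\bibitem{SO} J. S{\ae}trom and H. Omre. Ensemble Kalman filtering with shrinkage regression techniques. \emph{Comput. Geosci.}, 15, 2011.
\bibitem{Tong} X. T. Tong. Performance analysis of local ensemble Kalman filter. arXiv:1705.10598.
\end{thebibliography}

\appendix

\section{Proofs: Section \ref{sec:update}}

\begin{proof}[Proof of Theorem \ref{thm:update}]
Write
\[
\rho(K)=\tr\sR(K),\qquad v=\E\|e\|_2^2,\qquad \sigma_j^2=\E\nu_j^2+v/k,\qquad \Omega(K)=\bigl\||K|\sigma\bigr\|_2,
\]
and use hats for the empirical versions. The function $\varphi(\lambda)=\min_K\{\rho(K)+\lambda\Omega(K)^2\}$ is nondecreasing. Comparing the objective in \eqref{eq:gain} with its value at $K=0$ gives $\lambda(\wh v/k)\|\wh K(\lambda)\|_F^2\le\wh v$. Since $\lambda\ge4^{-J}$, the norm bound follows.

\emph{Step 1: Unweighted risk.} Let $\delta=4^{-J}/8$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-\tau}$, each entry of the empirical second-moment matrix of $(e,\nu)$ differs from its mean by at most $\delta$ times the product of the two standard deviations. We work on this event. For all $K$,
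\[
|\wh\rho(K)-\rho(K)|\le\delta\sum_i\bigl((\E e_i^2)^{1/2}+(|K|\sigma)_i\bigr)^2\le2\delta\bigl(v+\Omega(K)^2\bigr),
\]
and $\frac12\Omega^2\le\wh\Omega^2\le\frac32\Omega^2$. Fix one of the $J$ values of $\lambda$, so that $2\delta\le\lambda/4$, and put $K^\circ=\wh K(\lambda)$. For every $K$,
\[
\rho(K^\circ)+\tfrac\lambda4\Omega(K^\circ)^2\le\wh\rho(K^\circ)+\lambda\wh\Omega(K^\circ)^2+2\delta v\le\rho(K)+2\lambda\Omega(K)^2+4\delta v.
\]
Minimizing over $K$ yields
\begin{equation}\label{eq:step1}
\rho(K^\circ)+\tfrac\lambda4\Omega(K^\circ)^2\le\varphi(2\lambda)+4\delta v.
\end{equation}

\emph{Step 2: A hybrid gain.} Fix $K$ and $W$, and let $\Delta=K-K^\circ$ and $K^\dagger=K^\circ+W\Delta$. Let $S=\E[\nu\nu^\top]$ and $B=\E[(e-K^\circ\nu)\nu^\top]$, with $K^\circ$ held fixed. Expanding the squares gives
\begin{align*}
\tr\bigl(W(\sR(K^\circ)-\sR(K))\bigr)&=2\tr(W\Delta B^\top)-\tr(W\Delta S\Delta^\top),\\
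\rho(K^\circ)-\rho(K^\dagger)&=2\tr(W\Delta B^\top)-\tr(W^2\Delta S\Delta^\top).
\end{align*}
Since $W^2\preceq W$, the first line is at most the second. With $w=\an W$, we have $\Omega(K^\dagger)\le(1+w)(\Omega(K^\circ)+\Omega(K))$. Put $\ell=\ell(W)$ and $\lambda'=2^{1-\ell}\lambda\le\lambda/(8(1+w)^2)$. Then
\[
\rho(K^\dagger)\ge\varphi(\lambda')-\lambda'\Omega(K^\dagger)^2\ge\varphi(\lambda')-\tfrac\lambda4\bigl(\Omega(K^\circ)^2+\Omega(K)^2\bigr).
\]
Together with \eqref{eq:step1}, this gives
\begin{equation}\label{eq:step2}
\tr\bigl(W(\sR(\wh K(\lambda))-\sR(K))\bigr)\le\varphi(2\lambda)-\varphi(2^{1-\ell}\lambda)+\tfrac\lambda4\Omega(K)^2+4\delta v.
\end{equation}

\emph{Step 3: Averaging.} When \eqref{eq:step2} is summed over the $J$ values of $\lambda$, each dyadic increment of $\varphi$ is counted at most $\ell$ times. The differences of $\varphi$ therefore sum to at most
\[
\ell\bigl(\varphi(2^{-J})-\varphi(0)\bigr)\le\ell\bigl(\rho(K)-\min\rho+2^{-J}\Omega(K)^2\bigr).
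\]
The map $K\mapsto\tr(W\sR(K))$ is convex and $\ell\le J$. Hence the left side of \eqref{eq:oracle} is at most $\frac\ell J(\rho(K)-\min\rho)+2^{1-J}(\Omega(K)^2+v)$. Finally, $\Omega(K)^2\le\an K^2\|\sigma\|_2^2=\an K^2(\E\|\nu\|_2^2+v)$.
\end{proof}

\section{Proofs: Section \ref{sec:filter}, Upper Bounds}

Subsection \ref{app:kalman} collects properties of the exact filter. Subsection \ref{app:transfer} shows how to pass from the spread of the ensemble to the true error. These results are then applied to our two filters.

\subsection{Preliminaries: Stability and Approximation of the Kalman Filter}\label{app:kalman}

Let $\sR_t(K;\Pi)=(I-KA_t)\Pi(I-KA_t)^\top+K\Gamma_tK^\top$. Completing the square gives
\begin{equation}\label{eq:square}
\sR_t(K;\Pi)=\Sigma_t+(I-KA_t)(\Pi-C_t)(I-KA_t)^\top+(K-K_t)S_t(K-K_t)^\top.
\end{equation}
Set $F_t=M_{t+1}(I-K_tA_t)$, $F_{s,t}=F_{t-1}\cdots F_s$ with $F_{t,t}=I$, and $\theta=1-\Lambda^{-2}$. Note that $\|K_t\|\le\Lambda^3$.

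\begin{lemma}[Stability]\label{lem:stable}
For a regular model and $s\le t$, we have $\|F_{s,t}\|^2\le\Lambda^2\theta^{t-s}$. If $C'_t$ is the forecast covariance of the Kalman recursion restarted from $C'_s=Q_s$, then $C_t\preceq C'_t+\Lambda^3\theta^{t-s}I$.
\end{lemma}
\begin{proof}
We have $F_tC_tF_t^\top\preceq C_{t+1}-Q_{t+1}\preceq\theta C_{t+1}$. Iterating and using $\Lambda^{-1}I\preceq C_t\preceq\Lambda I$ proves the first claim. By monotonicity $C'_t\preceq C_t$, so the same bound holds for the products $F'_{s,t}$ of the restarted filter. Its gains are suboptimal for the original recursion, so $C_t-C'_t\preceq F'_{s,t}(C_s-Q_s)F_{s,t}'^\top$.
\end{proof}

It follows that
\[
V_t\equiv\sum_{j\ge0}F_{t,t+j}^\top F_{t,t+j},\qquad W_t\equiv M_{t+1}^\top V_{t+1}M_{t+1}
\]
satisfy
\begin{equation}\label{eq:lyap}
I\preceq V_t\preceq\Lambda^4I,\qquad 0\preceq W_t\preceq\Lambda^6I,\qquad (I-K_tA_t)^\top W_t(I-K_tA_t)=V_t-I.
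\end{equation}

\begin{lemma}[Approximants of Small Absolute Norm]\label{lem:approx}
Let the model belong to $\mathfrak M(d,r)$, and let $0<\alpha\le1/2$. For every $t$ there are matrices $\wt K_t$ and $\wt W_t\succeq0$ with
\[
\|\wt K_t-K_t\|\le\alpha,\quad \an{\wt K_t}\le r^{c\log(1/\alpha)},\qquad \|\wt W_t-W_t\|\le\alpha,\quad \an{\wt W_t}\le r^{c(\alpha)},
\]
where $c(\alpha)$ depends only on $\Lambda$ and $\alpha$.
\end{lemma}
\begin{proof}
Let $\mathcal B$ map $(u_s)_{s\le t}$ to $\bigl((u_s-M_su_{s-1})_{s\le t},(A_su_s)_{s\le t}\bigr)$, and let $\mathcal Q=\operatorname{diag}(Q_1,\dots,Q_t,\Gamma_1,\dots,\Gamma_t)$. The posterior covariance of the trajectory is $\mathcal P=(\mathcal B^\top\mathcal Q^{-1}\mathcal B)^{-1}$. Since $(\mu_s)_{s\le t}$ is a function of the data, $\mathcal P$ is dominated by the covariance of $(u_s-\mu_s)_{s\le t}$. For $s'>s$, the $(s',s)$ block of that covariance is $(I-K_{s'}A_{s'})F_{s+1,s'}M_{s+1}\Sigma_s$. These blocks decay geometrically by Lemma \ref{lem:stable}, so $\|\mathcal P\|\le c$ uniformly in $t$. With $\mathcal K=\mathcal P\mathcal B^\top\mathcal Q^{-1}$, the symmetric matrices
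\[
\mathcal S=\begin{pmatrix}\mathcal Q&\mathcal B\\ \mathcal B^\top&0\end{pmatrix},\qquad
\mathcal S^{-1}=\begin{pmatrix}\mathcal Q^{-1}(I-\mathcal B\mathcal K)&\mathcal K^\top\\ \mathcal K&-\mathcal P\end{pmatrix}
\]
thus have norms at most a constant $c_0$. The block of $\mathcal K$ that corresponds to the state and observation at time $t$ is $\Sigma_tA_t^\top\Gamma_t^{-1}=K_t$.

The series $\mathcal S^{-1}=c_0^{-2}\mathcal S\sum_{j\ge0}(I-c_0^{-2}\mathcal S^2)^j$ converges with ratio at most $1-c_0^{-4}$. Truncating it after $c\log(1/\alpha)$ terms leaves an error of at most $\alpha$. The block structure gives $\an{\mathcal S}\le c\sqrt r$, so the truncation has absolute norm at most $r^{c\log(1/\alpha)}$. Take $\wt K_t$ to be its corresponding block.

To define $\wt W_t$, truncate the series for $V_{t+1}$ and replace each gain by its approximant. By Lemma \ref{lem:stable}, the number of terms and the accuracy required of the gains depend only on $\Lambda$ and $\alpha$. The result is positive-semidefinite, and submultiplicativity bounds its absolute norm.
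\end{proof}

\subsection{From Ensemble Spread to True Error}\label{app:transfer}

The true error remembers the entire past, whereas a batch remembers $T$ steps. Also, the regression occasionally fails. The next lemma handles both issues.

\begin{lemma}[Transfer]\label{lem:transfer}
Let $H\ge T\ge2$ be integers and $\Theta\ge1$. Suppose that at each time $t\ge1$ an $\cF_t$-measurable event, called a failure, has conditional probability at most $p$ given $\cF_{t-1}$. Let $\Xi_t,\Pi_t\succeq0$ be random matrices such that, almost surely:
\begin{enumerate}
\item[(i)] $\Xi_t\preceq\Pi_t$ for $t\le T$, and $\Xi_t\preceq\max\{1,\|\Xi_{t-T+1}\|/\Theta\}\,\Pi_t$ for $t>T$;
\item[(ii)] $\tr\Pi_t\le2^H$ for all $t$, and $\tr\Pi_t\le\Theta/2$ if there is no failure in $[t-H,t)$.
\end{enumerate}
Then for each $t$, with probability at least $1-22H^3p$, there is no failure in $[t-H,t]$ and $\Xi_t\preceq\Pi_t$.
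\end{lemma}
\begin{proof}
Let $H'=4H^3$, and assume that $22H^3p\le1$. Consider the event that, for every $j\ge1$, there are fewer than $j$ failures in $(t-jH',t]$. Its complement has probability at most
\[
\sum_{j\ge1}\binom{jH'}{j}p^j\le\sum_{j\ge1}(eH'p)^j\le22H^3p.
\]
On this event, any $a$ consecutive times ending at $t$ contain at most $a/H'$ failures. In particular, there is none in $[t-H,t]$.

Put $t_i=t-i(T-1)$. Iterating (i) gives $\Xi_t\preceq\omega\Pi_t$, where $\omega$ is the maximum of $\prod_{i=1}^m(\tr\Pi_{t_i}/\Theta)$ over all $m\ge0$ with $t_m\ge1$. Fix $m\ge1$. The $i$th factor exceeds $1/2$ only if there is a failure in $[t_i-H,t_i)$. Such failures lie among the last $2mH$ times, and each affects at most $H$ factors. So at most $2mH^2/H'=m/(2H)$ factors exceed $1/2$, and the product is at most $2^{-m}2^{(H+1)m/(2H)}\le1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:filter}}

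For constants $c_1,c_2\ge6$ to be chosen, set
\[
\kappa=\eps/c_1,\qquad J=\lceil c_2\log r\,\log(1/\kappa)\rceil,\qquad T=1+\Bigl\lceil\frac{\log(4\Lambda d/\kappa)}{\log(1+\kappa)}\Bigr\rceil,
\]
so that $\Theta\equiv\kappa(1+\kappa)^{T-1}\ge4\Lambda d$. The batch size is chosen in Step 3.

\emph{Step 1: The law of a batch.} Define the order-preserving maps
\[
\Phi_t(\Pi)=(1+\kappa)M_{t+1}\sR_t(\wh K_t;\Pi)M_{t+1}^\top+Q_{t+1}+\kappa I.
\]
The draws of batch $t$ are independent of $\cF_{t-1}$. Given $\cF_{t-1}$, its pairs $(e,\nu)$ at time $t$ are therefore i.i.d. centered Gaussian, and $e$ has covariance
\[
\Pi_t=\Phi_{t-1}\circ\dots\circ\Phi_s(Q_s+\kappa I),\qquad s=\max\{t-T+1,1\}.
\]
So Theorem \ref{thm:update} applies conditionally, with $\sR=\sR_t(\cdot\,;\Pi_t)$. Declare a failure at time $t$ if \eqref{eq:oracle} is violated for some admissible $K,W$. Since $Q_{s+1}+\kappa I\preceq\Phi_s(Q_s+\kappa I)$,
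\begin{equation}\label{eq:monotone}
\Pi_{t+1}\preceq\Phi_t(\Pi_t).
\end{equation}
Optimality of Kalman gains gives $\Pi_t\succeq C'_t+\kappa I$, where $C'$ is restarted at time $s$. If $t\le T$, then $C'_t=C_t$. If $t>T$ and $c_1$ is so large that $\theta\le(1+\kappa)^{-3}$, then $\Lambda^3\theta^{T-1}\le\kappa$ and Lemma \ref{lem:stable} gives $C'_t+\kappa I\succeq C_t$. In both cases $X_t\equiv\Pi_t-C_t\succeq0$.

\emph{Step 2: Drift.} Suppose that there is no failure at time $t$. Take $\wt K_t$ from Lemma \ref{lem:approx} with accuracy $\kappa$, and $\wt W_t$ with an accuracy $\alpha$ to be chosen. By \eqref{eq:square}, the matrices
\[
Y=\sR(\wh K_t)-\Sigma_t,\qquad \wt Y=\sR(\wt K_t)-\Sigma_t
\]
are positive-semidefinite, and $\min_K\tr\sR(K)\ge\tr\Sigma_t$. By \eqref{eq:square} and \eqref{eq:lyap},
\begin{equation}\label{eq:comparator}
\tr\wt Y\le c(\tr X_t+\kappa d),\qquad \tr(W_t\wt Y)\le\tr(V_tX_t)-\tr X_t+c\kappa(\tr X_t+d).
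\end{equation}
Let $W=\wt W_t/(2\Lambda^6)$, so that $0\preceq W\preceq I$. If $c_2$ is large in terms of $\Lambda$ and $\alpha$, then $\ell(W)\le\alpha J$ and $2^{1-J}(1+\an{\wt K_t}^2)\le\kappa$. For $K=\wt K_t$, the last term of \eqref{eq:oracle} is then at most $c\kappa(\tr X_t+d)$. Applying \eqref{eq:oracle} with weight $I$, for which $\ell(I)=6$, gives
\begin{equation}\label{eq:Y}
\tr Y\le c(\tr X_t+\kappa d).
\end{equation}
Applying it with weight $W$, and paying $\alpha(\tr Y+\tr\wt Y)$ to replace $\wt W_t$ by $W_t$, gives
\begin{equation}\label{eq:WY}
\tr(W_tY)\le\tr(W_t\wt Y)+c(\alpha+\kappa)\tr X_t+c\kappa d.
\end{equation}
By \eqref{eq:monotone},
\[
X_{t+1}\preceq M_{t+1}YM_{t+1}^\top+\kappa\bigl(M_{t+1}(Y+\Sigma_t)M_{t+1}^\top+I\bigr).
\]
Taking the trace against $V_{t+1}$ and using \eqref{eq:comparator}--\eqref{eq:WY},
\[
\tr(V_{t+1}X_{t+1})\le\tr(V_tX_t)-(1-c\alpha-c\kappa)\tr X_t+c\kappa d.
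\]
The constants $c$ in this step do not depend on $\alpha,c_1,c_2$. Fix $\alpha$ with $c\alpha\le1/4$, then fix $c_2$, and take $c_1$ so large that $c\kappa\le1/4$. With $\beta=1-1/(2\Lambda^4)$, we obtain
\begin{equation}\label{eq:drift}
\tr(V_{t+1}X_{t+1})\le\beta\tr(V_tX_t)+c\kappa d.
\end{equation}
No smallness of $X_t$ was used, so \eqref{eq:drift} also gives recovery after failures.

\emph{Step 3: Transfer.} Since $\|\wh K_t\|^2\le4^Jd$, we always have $\tr\Pi_t\le(c\,4^Jd)^{T+1}$. Hence there is an integer $H$, with $T\le H\le cT(J+\log d)$, such that $\tr\Pi_t\le2^H$ and $\beta^H\Lambda^4\tr\Pi_t\le\kappa$ for all $t$. Suppose that there is no failure in $[t-H,t)$. Iterating \eqref{eq:drift} from time $t-H$, or from $X_1=\kappa I$ if $t\le H$, gives
\begin{equation}\label{eq:Xsmall}
\tr X_t\le c\kappa d.
\end{equation}
For large $c_1$ this implies $\tr\Pi_t\le2\Lambda d\le\Theta/2$, which is condition (ii) of Lemma \ref{lem:transfer}.

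Let $\Xi_t$ be the covariance of $u_t-M_t\wh\mu_{t-1}$ given the gains. Put $\wh F_t=M_{t+1}(I-\wh K_tA_t)$ and $D_t=M_{t+1}\wh K_t\Gamma_t\wh K_t^\top M_{t+1}^\top+Q_{t+1}$. Then $\Xi_1=Q_1$ and
\[
\Xi_{t+1}=\wh F_t\Xi_t\wh F_t^\top+D_t,\qquad \Phi_t(\Pi)\succeq(1+\kappa)\wh F_t\Pi\wh F_t^\top+D_t.
\]
Thus $\Xi_t\preceq\Pi_t$ for $t\le T$. For $t>T$, unroll both recursions from $s=t-T+1$. With $\wh F=\wh F_{t-1}\cdots\wh F_s$ and a common matrix $D\succeq0$,
\begin{equation}\label{eq:unroll}
\Xi_t=\wh F\Xi_s\wh F^\top+D,\qquad \Pi_t\succeq\Theta\wh F\wh F^\top+D.
\end{equation}
This proves condition (i). Since $\log H\le c(J+\log d)$, the choice $n=\lceil c\,16^J(J+\log d+\tau)\rceil$ makes the conditional failure probability at most $e^{-\tau}/(22H^3)$. The size $N=nT+1$ satisfies the stated bound.

By Lemma \ref{lem:transfer}, with probability at least $1-e^{-\tau}$ we have \eqref{eq:Y}, \eqref{eq:Xsmall} and $\Xi_t\preceq\Pi_t$. Then
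\[
\Xi_t^a=\sR_t(\wh K_t;\Xi_t)\preceq\sR_t(\wh K_t;\Pi_t)=\Pi_t^a=\Sigma_t+Y,\qquad \tr Y\le c\kappa d\le\eps d,
\]
for $c_1$ large. Finally, $u_t-\mu_t$ is independent of $(y_1,\dots,y_t,\cF_t)$, so
\begin{equation}\label{eq:pyth}
\Xi_t^a=\Sigma_t+\E\bigl[(\wh\mu_t-\mu_t)(\wh\mu_t-\mu_t)^\top\,\big|\,\cF_t\bigr].
\end{equation}
All the claims follow. \qed

\subsection{Proof of the Upper Bounds in Theorems \ref{thm:minimax} and \ref{thm:phase}}

We use \cite[Theorem 1]{RWY}, which states the following. If $X\in\R^{n\times d}$ has i.i.d. $\cN(0,C)$ rows and $C$ has unit diagonal, then with probability at least $1-c'e^{-c''n}$, for universal $c',c''>0$,
\[
n^{-1/2}\|Xv\|_2\ge\tfrac14\|C^{1/2}v\|_2-9\sqrt{(\log d)/n}\,\|v\|_1\qquad\text{for all }v\in\R^d.
\]
Let $e$ be a centered Gaussian vector with positive coordinate standard deviations $\sigma\in\R^d$. Rescale the coordinates and apply this bound to each row of a matrix $B$. With the same probability, every $B$ that annihilates $n$ independent copies of $e$ satisfies
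\begin{equation}\label{eq:null}
\E\|Be\|_2^2\le36^2\,\frac{\log d}{n}\,\bigl\||B|\sigma\bigr\|_2^2\le36^2\,\frac{\log d}{n}\,\an B^2\,\E\|e\|_2^2.
\end{equation}

\emph{Step 1: Windows.} Let $\kappa=\eps/(280\Lambda)$. By Lemma \ref{lem:stable} there is an integer $1\le L\le c\log(1/\eps)$ such that
\begin{equation}\label{eq:window}
\|(I-K_{a+L}A_{a+L})F_{a+1,a+L}M_{a+1}\|^2\le\kappa\qquad\text{for all }a\ge0.
\end{equation}
It suffices to achieve \eqref{eq:goal} at multiples of $L$. Indeed, we may set $M_1=0$, prefix the model with $0,1,\dots,L-1$ dummy steps having $M=0$, $A=0$, $Q=I$, $\Gamma=I$, and run the $L$ resulting filters in parallel.

Window $j$ consists of the times $(j-1)L+1,\dots,jL$, which we relabel $1,\dots,L$. For a tuple $\vartheta=(M_i,A_i,Q_i,\Gamma_i)_{i\le L}$, consider
\begin{equation}\label{eq:free}
e_i=M_ie_{i-1}+\xi_i,\qquad \nu_i=A_ie_i+\eta_i,\qquad 1\le i\le L.
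\end{equation}
Stack the $\nu_i$ into $\nu$ and the noises into $w$. Let $\mathcal Q(\vartheta)$ be the corresponding block-diagonal matrix of the $Q_i$ and $\Gamma_i$. For $G\in\R^{d\times kL}$, define matrices $F(\vartheta,G)$ and $B(\vartheta,G)$ by
\[
e_L-G\nu=F(\vartheta,G)e_0+B(\vartheta,G)w.
\]
The filter propagates its mean through window $j$ without updates, and then adds $G_j$ times the stacked observation residuals. Its error therefore evolves by $e_0\mapsto e_L-G_j\nu$.

Batches of size $n$ are staggered as before, with windows in place of steps and $T=1+\lceil\log_2(12\Lambda d)\rceil$. In each window, an anomaly $x$ is inflated to $e_0=\sqrt2\,x+\zeta$ with $\zeta\sim\cN(0,I)$, run through \eqref{eq:free} with fresh noise, and replaced by $e_L-G_j\nu$. Batch $j$ is used only to choose $G_j$. Let $\Pi_j$ be the covariance of its $e_0$ in window $j$, given the earlier batches.

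\emph{Step 2: The gain.} Let $\delta\in(0,1)$. Call a tuple $\wh\vartheta$ \emph{plausible} if:
\begin{itemize}
\item its matrices have operator norm at most $\Lambda$ and absolute norm at most $\sqrt r$;
\item $\wh M_ie_{i-1}=M_ie_{i-1}$ and $\wh A_ie_i=A_ie_i$ for all $i$ and all members of batch $j$;
\item $\wh Q_i$ and $\wh\Gamma_i$ are symmetric and entrywise within $\delta/\sqrt r$ of the empirical second moments of that batch's noise draws.
\end{itemize}
These conditions involve only information available to the filter. Choose $(\wh\vartheta,G_j)$ to minimize $\tr\bigl(B(\wh\vartheta,G)\mathcal Q(\wh\vartheta)B(\wh\vartheta,G)^\top\bigr)$ over the compact set on which $\wh\vartheta$ is plausible, $\|G\|\le c_3^L$ and $\|F(\wh\vartheta,G)\|^2\le\kappa$. If this set is empty, put $G_j=0$.

Let $\tau\ge1$ and $n=\lceil c\,\delta^{-2}r(\log d+\tau)\rceil$. Apply Bernstein's inequality to the noise draws and \eqref{eq:null} to $e_0,\dots,e_L$. Outside a failure event of conditional probability at most $cLe^{-\tau}$, the true tuple $\vartheta$ is plausible, and every plausible tuple satisfies
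\begin{equation}\label{eq:surrogate}
\E\|(\wh M_i-M_i)e_{i-1}\|_2^2\le\delta^2\E\|e_{i-1}\|_2^2,\qquad \E\|(\wh A_i-A_i)e_i\|_2^2\le\delta^2\E\|e_i\|_2^2.
\end{equation}
In this step, expectations refer to an additional member of batch $j$, with all selected matrices held fixed. Moreover,
\begin{equation}\label{eq:noise}
\|\wh Q_i-Q_i\|_F^2\le\frac{2\delta}{\sqrt r}\,\mathbf 1^\top|\wh Q_i-Q_i|\mathbf 1\le4\delta d,
\end{equation}
and likewise for $\Gamma_i$.

Suppose that there is no failure. Applying the exact Kalman gains of the window to $\nu$, starting from the estimate zero, gives an estimate $G^*\nu$ of $e_L$. We fix $c_3$ so that $\|G^*\|\le c_3^L$ for every regular model. The pair $(\vartheta,G^*)$ is feasible by \eqref{eq:window}. Its objective is at most $\tr\Sigma_{jL}$, because at this pair $\Sigma_{jL}=F\Sigma_{(j-1)L}F^\top+B\mathcal QB^\top$. Hence the minimum is also at most $\tr\Sigma_{jL}$.

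Let $\wh e_i,\wh\nu_i$ solve \eqref{eq:free} with the selected $\wh M_i,\wh A_i$, but with the same $e_0$ and true noise $w$. By \eqref{eq:noise}, and since $B(\wh\vartheta,G_j)$ has $d$ rows and norm at most $c^L$,
\[
\E\|\wh e_L-G_j\wh\nu\|_2^2\le\kappa\tr\Pi_j+\tr\Sigma_{jL}+c^L\sqrt\delta\,d.
\]
The differences obey
\[
e_i-\wh e_i=\wh M_i(e_{i-1}-\wh e_{i-1})+(M_i-\wh M_i)e_{i-1},\qquad \nu_i-\wh\nu_i=\wh A_i(e_i-\wh e_i)+(A_i-\wh A_i)e_i.
\]
The vectors $e_i$, $e_L-G_j\nu$ and $\wh e_L-G_j\wh\nu$ all have $L^2$ norm at most $c^L(\tr\Pi_j+d)^{1/2}$. By \eqref{eq:surrogate}, the last two differ in $L^2$ by at most $c^L\delta(\tr\Pi_j+d)^{1/2}$. Taking $\delta=\kappa^2c^{-L}$ with $c$ large, we conclude that
\begin{equation}\label{eq:windowrisk}
\E\|e_L-G_j\nu\|_2^2\le\tr\Sigma_{jL}+2\kappa(\tr\Pi_j+d).
\end{equation}

\emph{Step 3: Transfer.} As in \eqref{eq:monotone}, $\Pi_{j+1}\preceq2\operatorname{Cov}(e_L-G_j\nu)+I$. In the absence of a failure, \eqref{eq:windowrisk} gives
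\[
\tr\Pi_{j+1}\le\tfrac12\tr\Pi_j+(2\Lambda+2)d.
\]
Also $\Pi_1=I$, and always $\tr\Pi_j\le c^{LT}d$. Condition (ii) of Lemma \ref{lem:transfer} therefore holds with $H=\lceil cLT\rceil$ and $\Theta=12\Lambda d$. Let $\Xi_j$ be the covariance of the true error at the start of window $j$, given the gains. Then $\Xi_1=0$, and \eqref{eq:unroll} holds again because $2^{T-1}\ge\Theta$. This gives condition (i).

Take $\tau=\log(cLH^3)$. For each $j$, with probability at least $0.95$, we have $\Xi_j\preceq\Pi_j$, $\tr\Pi_j\le6\Lambda d$ and \eqref{eq:windowrisk}. As in \eqref{eq:pyth}, the conditional mean of $\|\wh\mu_{jL}-\mu_{jL}\|_2^2$ is then at most $14\Lambda\kappa d=\eps d/20$. Markov's inequality gives \eqref{eq:goal}. The total size is $L(nT+1)\le\eps^{-c}r\log^2d$, which proves the upper bound in Theorem \ref{thm:minimax}.

In $\mathfrak U(d,q,R)$, absolute row and column sums are at most $R\Lambda^{1-q}$ if $q\le1$, and at most $R^{1/q}d^{1-1/q}$ if $q>1$. The upper bounds in Theorem \ref{thm:phase} follow from \eqref{eq:schur}. Its last assertion follows from Theorem \ref{thm:filter}, with $\tau=3$ and $\eps/20$ in place of $\eps$, and Markov's inequality. \qed

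\section{Proofs: Section \ref{sec:filter}, Lower Bounds}

We draw the model at random from the class. A filter that satisfies \eqref{eq:goal} for each model also satisfies it on average. All three constructions below are regular because $\Lambda\ge5$.

\begin{lemma}[Forward Queries to Random Rotations]\label{lem:haar}
Let $z\sim\cN(0,I_{mb})$. Independently, let $U_1,\dots,U_h$ be block-diagonal matrices with $b$ blocks each, all blocks being independent Haar orthogonal matrices of order $m$. An algorithm is given $U_1z,\dots,U_hz$ and makes $p\le m/40$ adaptive queries $v\mapsto(U_1v,\dots,U_hv)$. Then its output $\wh z$ satisfies
\[
\P\bigl(\|\wh z-z\|_2^2\ge mb/2400\bigr)\ge0.4.
\]
\end{lemma}
\begin{proof}
Condition on the algorithm's internal randomness. A query reveals the response to each of its block components. We may assume that, in each block, it adds one dimension to the span of the earlier queries, since a redundant component can be replaced by a new direction. Let $\cV_i$ be the direct sum of these spans after $i$ queries, and let $\mathcal T_i$ be the information then available.

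We claim that, given $\mathcal T_i$, the law of $(z,(U_s)_s)$ is invariant under $(z,U_s)\mapsto(Oz,U_sO^\top)$ for every block-diagonal orthogonal $O$ that fixes $\cV_i$ pointwise. If a compact group preserves a law and a statistic, then it preserves the conditional law given that statistic. This proves the claim for $i=0$. It also gives the induction step, because $\cV_{i+1}$ is $\mathcal T_i$-measurable and the new responses are unchanged by the subgroup that fixes $\cV_{i+1}$.

Let $z_i$ be the projection of $z$ onto $\cV_i^\perp$. By the claim, each block of $z_i$ is conditionally isotropic in a space of dimension $m-i$. The next query thus removes, on average, a fraction $1/(m-i)$ of $\|z_i\|_2^2$. Since $\|z\|_2$ is $\mathcal T_0$-measurable, $\E[\|z_p\|_2^2/\|z\|_2^2]=1-p/m$. Markov's inequality gives $\P(\|z_p\|_2^2<\|z\|_2^2/2)\le1/20$. The Chernoff bound gives $\P(\|z\|_2^2<mb/1200)\le(e/1200)^{1/2}\le1/20$.

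Reflection across $\cV_p$ changes the sign of $z_p$, so $\langle\wh z,z_p\rangle\le0$ with probability at least $1/2$. On that event $\|\wh z-z\|_2\ge\|z_p\|_2$. A union bound completes the proof.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems \ref{thm:minimax} and \ref{thm:phase}]
\emph{The bound $N^*\gtrsim r$.} Let $m=\lfloor r\rfloor$, $b=\lfloor d/m\rfloor$ and $k=mb\ge d/2$. Take $M_t=0$, $A_t=(U_1\ \ 0)$, $Q_t=I$ and $\Gamma_t=I$, with $U_1$ as in Lemma \ref{lem:haar}. Since $\an{U_1}^2\le m$, the model lies in $\mathfrak M(d,r)$. The vector $z=U_1^\top y_1/\sqrt2$ is standard Gaussian and independent of $U_1$, and $\mu_1=(z/\sqrt2,0)$. If $N\le m/40$, the lemma gives $\|\wh\mu_1-\mu_1\|_2^2\ge d/9600>\eps d$ with probability at least $0.4$. This contradicts \eqref{eq:goal}.

\emph{The bound $N^*\gtrsim\log d$.} Let $k=m=\lfloor d/2\rfloor$. For a permutation matrix $P$ of order $m$, take
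\[
M_t=0,\qquad Q_t=\begin{pmatrix}I&P/2\\P^\top/2&I\end{pmatrix},\qquad A_t=(0\ \ I),\qquad \Gamma_t=I.
\]
If $d$ is odd, add an independent unobserved coordinate of unit variance. This model belongs to all the classes considered. We have $y_1\sim\cN(0,2I)$ for every $P$, and the first block of $\mu_1$ is $Py_1/4$.

At most $m!/\lceil m/2\rceil!$ permutations differ from a given one in fewer than $m/2$ positions. So there is a set $\mathcal A$ of at least $\lceil m/2\rceil!$ permutations that pairwise differ in at least $m/2$ positions. Draw $P$ uniformly from $\mathcal A$. Given the filter's noise draws at time $1$ and its internal randomness, \emph{accept} $P'\in\mathcal A$ if the first block of $\wh\mu_1$ is within $\sqrt{\eps d}$ of $P'y_1/4$ with probability at least $0.6$ over $y_1$. By \eqref{eq:goal} and Markov's inequality, $P$ is accepted with probability at least $3/4$.

If distinct $P',P''$ were both accepted, then $\|(P'-P'')y_1\|_2^2\le64\eps d<m$ with probability at least $0.2$. This variable has mean at least $2m$ and variance at most $128m$, so Chebyshev's inequality rules that out for $m>640$. Thus $P$ can be identified from the draws with probability at least $3/4$. The divergence of $\cN(0,Q_1)$ from $\cN(0,I)$ is $\frac m2\log\frac43$. Fano's inequality gives $\frac34\log|\mathcal A|\le\frac{Nm}2\log\frac43+\log2$, and hence $N\gtrsim\log d$.

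\emph{The bound for $1<q\le2$.} Let $m=\lfloor d^{2-2/q}\rfloor$ and $b=\lfloor d/m\rfloor$. Let the columns of $Z\in\R^{d\times m}$ be the normalized indicators of $m$ disjoint sets of size $b$. With independent Haar matrices $U_t$ of order $m$, take $k=d$ and
\[
M_t=2ZZ^\top,\qquad A_t=ZU_tZ^\top,\qquad Q_t=\Gamma_t=I.
\]
The sum of $q$th powers along a row or column is at most $2^qb^{1-q}\le4$ for $|M_t|$, and at most $b^{1-q}m^{1-q/2}\le2$ for $|A_t|$. The range of $Z$ is fully observed with unit noise, and $M_t$ vanishes on its orthogonal complement. Hence $\Sigma_t\preceq I$ and $C_t\preceq5I$, and the model lies in $\mathfrak U(d,q,R)$.

Put $z=Z^\top\xi_1$. Then $Z^\top u_t=2^{t-1}z+a_t$, where $a_t$ depends only on $\xi_2,\dots,\xi_t$. Reveal all $a_t$ and $\eta_t$, which are independent of $z$ and the rotations. Now $y_t$ can be computed from $U_tz$ and one query at $a_t$. So $h$ steps of the filter can be simulated with $h(N+1)$ queries in the setting of Lemma \ref{lem:haar}, with a single block.

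Since $\E\|u_h-\mu_h\|_2^2\le d$, Markov's inequality and \eqref{eq:goal} give $\|\wh\mu_h-u_h\|_2\le11\sqrt d$ with probability at least $0.89$. On this event, $\wh z=2^{1-h}(Z^\top\wh\mu_h-a_h)$ satisfies $\|\wh z-z\|_2^2\le121\cdot4^{1-h}d$. Choose $h\asymp\log d$ to make this less than $1/2400$. Lemma \ref{lem:haar} then forces $h(N+1)>m/40$. Since $N^*\ge1$ by the preceding bound, $N^*\gtrsim d^{2-2/q}/\log d$.
\end{proof}

\end{document}
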